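# Kernel Density Estimation for Non-Mixing Processes: Large Deviations and the Mahler Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the exponential inequality behind the $L_1$ theory of Hallin, Lu and Tran can be improved. Observations are real-valued, and the bandwidth satisfies $b\to0$ and $\hat{\mathbf n}b/(\ln\hat{\mathbf n})^N\to\infty$, where $\hat{\mathbf n}$ is the sample size and $N$ the dimension of the lattice. For every autoregression $X_t=\theta X_{t-1}+e_t$, $0<|\theta|<1$, with finitely-valued innovations and a marginal density, the exponential convergence known for independent data fails. Suppose further that $\theta$ is algebraic, that the innovations lie in an arithmetic progression, and that a density still exists when every $k$-th innovation is deleted, for some $k$. Then large deviations occur at speed $n\ln M(\theta)/\ln(1/b)$, where $M(\theta)$ is the Mahler measure of $\theta$. We obtain the exact rate for the Hellinger error, and explicit upper and lower rates for the $L_1$ error. For bounded random fields with uniformly geometric approximation, a nonlinear example shows that the speed $\hat{\mathbf n}/\ln^N(1/b)$ given by blocking is optimal.

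*AMS subject classifications.* Primary 62G07, 60F10; Secondary 62M10, 11J87.

*Key words and phrases.* Bernoulli convolution, kernel density estimator, $L_1$ theory, large deviations, Mahler measure, non-mixing processes, subspace theorem.

## 1 Introduction

Many models for time series and lattice data represent the observations as functions of independent noise. Kernel density estimators can be consistent in such models even when no mixing condition holds. Consistency, however, does not say how rare a bad estimate is. Our aim is to determine this for the simplest non-mixing models.

Let $\{e_{\mathbf i},\mathbf i\in\mathbb Z^N\}$ be i.i.d., and let $X_{\mathbf j}=\Phi(e_{\mathbf j-\mathbf i},\mathbf i\in\mathbb Z^N)$ be real-valued, with law $\mu$ and density $f$. Write
$$X^{(m)}_{\mathbf j}:=\mathrm E\big[X_{\mathbf j}\mid e_{\mathbf i},\ |\mathbf i-\mathbf j|_\infty\le m\big].$$
The field is observed on $\mathcal I_{\mathbf n}:=\prod_{k\le N}\{1,\dots,n_k\}$, which has $\hat{\mathbf n}$ sites. Limits are taken as $\min n_k\to\infty$ with the ratios $n_j/n_k$ bounded. The kernel estimator with bandwidth $b=b_{\mathbf n}$, its $L_1$ error and its Hellinger affinity with $f$ are
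$$f_{\mathbf n}(x):=\frac1{\hat{\mathbf n}b}\sum_{\mathbf j\in\mathcal I_{\mathbf n}}K\Big(\frac{x-X_{\mathbf j}}b\Big),\qquad J_{\mathbf n}:=\int|f_{\mathbf n}-f|,\qquad R_{\mathbf n}:=\int\sqrt{f_{\mathbf n}f}.$$
The squared Hellinger error is $2-2R_{\mathbf n}$. Our main model, with $N=1$, is the stationary autoregression
$$X_t=\theta X_{t-1}+e_t=\sum_{j\ge0}\theta^je_{t-j},\qquad 0<|\theta|<1.\tag{1.1}$$
With discrete innovations, this is the standard example of a process that is not strongly mixing (Andrews 1984).

For independent data, Devroye (1983) proved that $\mathrm P(J_n\ge\varepsilon)\le\exp(-c_\varepsilon n)$ for large $n$, as soon as $b\to0$ and $nb\to\infty$. Louani (2000) found the exact rate. Large deviation principles at the same speed $n$ hold for classes of uniformly ergodic and reversible Markov processes (Lei and Wu 2005, Lei 2006).

Without mixing, Hallin, Lu and Tran (2002) proved that $J_{\mathbf n}\to0$ in probability. They replace $X_{\mathbf j}$ by $X_{\mathbf j}^{(m)}$ and apply to the latter a blocking inequality (their Lemma 5.2) whose exponent is of order $\hat{\mathbf n}/(2m+1)^N$. When the approximation error decays geometrically, they need $m$ to be at least of order $\ln(1/b)$. Later work includes bounds on the mean $L_1$ error (El Machkouri 2014) and exponential upper bounds for dynamical systems and near-epoch dependent fields (Hang, Steinwart, Feng and Suykens 2018, Yuan and Spindler 2022). We know of no published result that determines the speed of large deviations for (1.1) with discrete innovations.

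We show that the logarithmic loss in the blocking inequality is real. For some nonlinear fields, blocking gives exactly the right speed. For (1.1) it gives the speed $n\ln(1/|\theta|)/\ln(1/b)$, and here the constant can be far from the truth. Under the arithmetic and density assumptions of Theorem 2.1, the correct constant is $\ln M(\theta)$, where
$$M(\theta):=|p_D|\prod_{i=1}^D\max(1,|\theta_i|)$$
is the Mahler measure and $p_D\prod_i(z-\theta_i)$ is the minimal polynomial of $\theta$ over $\mathbb Z$. For a fraction in lowest terms with modulus below one, $M$ is the denominator. For example, with innovations uniform on $10^4$ consecutive integers, $\theta=0.51$ and $\theta=0.99$ give the same speed, which is twice that for $\theta=0.9$. At $\theta=0.99$, blocking underestimates the speed by a factor of about $458$.

The proofs turn on frequencies $\xi$ for which a long run of the numbers $\xi\theta^j$ is close to the integers. Such frequencies go back to Erdős (1939), and the role of the Mahler measure in Bernoulli convolutions to Garsia (1962). Deleting every $k$-th term of the series is a device used by Shmerkin (2014). We bound the length of the runs by a theorem of Evertse (1984), a consequence of the subspace theorem; see Corvaja and Zannier (2004) for related applications to powers of algebraic numbers.

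Section 2 states the results and Section 3 applies them to explicit linear processes. Section 4 gives general criteria for upper and lower bounds. Section 5 contains the arithmetic and the decorrelation estimate. The theorems are proved in Section 6. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Assumptions and main results

The first two assumptions are in force throughout.

**Assumption 2.1** The kernel $K$ is a probability density on $\mathbb R$.

**Assumption 2.2** $b\to0$ and $\hat{\mathbf n}b/(\ln\hat{\mathbf n})^N\to\infty$.

Assumption 2.2 is implied by Assumption 2.6 of Hallin, Lu and Tran. It gives $\ln(1/b)\le\ln\hat{\mathbf n}$ for large $\mathbf n$. The next three assumptions concern (1.1).

**Assumption 2.3** The innovations take their values in a finite set $\mathcal E$, and $X_0$ has a density.

**Assumption 2.4** $\theta$ is algebraic, and $\mathcal E$ is contained in an arithmetic progression.

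**Assumption 2.5** For some integer $k\ge2$, the variable $\sum_{j\ge0,\ k\nmid j}\theta^je_{-j}$ has a density.

The last assumption concerns general fields. It implies the geometric stability condition of Hallin, Lu and Tran (their Assumption 2.5).

**Assumption 2.6** $X_{\mathbf j}$ is bounded and has a density. For some $0<\varrho<1$, $|X_{\mathbf j}-X_{\mathbf j}^{(m)}|\le C\varrho^m$ a.s. for all $m$.

For $0<p<p'<1$, put
$$\lambda:=-\ln p,\qquad\lambda':=-\ln p',\qquad\kappa(p,p'):=\lambda'\ln(\lambda'/\lambda)-\lambda'+\lambda,\tag{2.1}$$
and $\mathrm{kl}(p',p):=p'\ln\frac{p'}p+(1-p')\ln\frac{1-p'}{1-p}$. For $0<\tau<1$, define
$$g(\tau):=\inf_{0<p<1-\tau}\mathrm{kl}(p+\tau,p),\qquad G(\tau):=\inf_{0<p<1-\tau}\kappa(p,p+\tau).$$
The function $g$ is the $L_1$ rate for independent data. Since $\kappa$ is the relative entropy of two Poisson laws with masses $p'$ and $p$ at zero, $g\le G$. The two functions are close. Pinsker's inequality gives $g(\tau)\ge2\tau^2$, while the choice $p=\mathrm e^{-1/2}$ gives $G(\tau)\le(\mathrm e+o(1))\tau^2$ as $\tau\to0$. As $\tau\to1$, both equal $-\ln(1-\tau)+o(1)$.

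Given a sequence $s=s_{\mathbf n}\to\infty$, consider the following properties, each required for all $\tau,r\in(0,1)$:
$$\mathrm{UB}(s):\quad\limsup\frac1s\ln\mathrm P(J_{\mathbf n}\ge2\tau)\le-g(\tau),\qquad\limsup\frac1s\ln\mathrm P(R_{\mathbf n}\le r)\le2\ln r;$$
$$\mathrm{LB}(s):\quad\liminf\frac1s\ln\mathrm P(J_{\mathbf n}\ge2\tau)\ge-G(\tau),\qquad\liminf\frac1s\ln\mathrm P(R_{\mathbf n}\le r)\ge2\ln r.$$
When both hold, $s$ is determined up to a factor $1+o(1)$, and we call it the *effective sample size*. For independent data it is $\hat{\mathbf n}$.

**Theorem 2.1** *Let (1.1) satisfy Assumptions 2.1–2.5. Then the effective sample size is*
$$s=\frac{n\ln M(\theta)}{\ln(1/b)}.$$
*In particular, for $0<r<1$,*
$$\lim_{n\to\infty}\frac{\ln(1/b)}n\ln\mathrm P(R_n\le r)=2\ln M(\theta)\,\ln r .$$

**Theorem 2.2** *Let (1.1) satisfy Assumptions 2.1–2.3. Then:*

*(i) $\mathrm{UB}(s)$ holds with $s=n\ln(1/|\theta|)/\ln(1/b)$;*

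*(ii) $\mathrm{LB}(s)$ holds with $s=8|\mathcal E|\,n\ln\ln(1/b)/\ln(1/b)$;*

*(iii) under Assumption 2.4, $\mathrm{LB}(s)$ holds with $s=n\ln M(\theta)/\ln(1/b)$.*

**Theorem 2.3** *Let Assumptions 2.1 and 2.2 hold, and put*
$$s:=\hat{\mathbf n}\Big(\frac{\ln(1/\varrho)}{2\ln(1/b)}\Big)^N.$$

*(i) Every field satisfying Assumption 2.6 satisfies $\mathrm{UB}(s)$.*

*(ii) For every $N$ and $\varrho$ there is a field, not depending on $K$ or $b$, that satisfies Assumption 2.6, has the uniform density on $[0,1]$, and satisfies $\mathrm{LB}(s)$.*

Three questions are left open. We do not identify the $L_1$ rate between $g$ and $G$. We do not know whether Assumption 2.5 can be removed from Theorem 2.1. For transcendental $\theta$, our bounds differ by a factor of order $\ln\ln(1/b)$.

## 3 Linear processes

The first corollary is immediate from Theorem 2.2(ii).

**Corollary 3.1** *If (1.1) satisfies Assumptions 2.1–2.3, then $n^{-1}\ln\mathrm P(J_n\ge\varepsilon)\to0$ for every $0<\varepsilon<2$.*

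Thus the consistency in Corollary 3.2 of Hallin, Lu and Tran cannot be strengthened to Devroye's exponential convergence. For symmetric $\pm1$ innovations, Assumption 2.3 holds for almost every $\theta\in(1/2,1)$ (Solomyak 1995).

**Corollary 3.2** *Under Assumptions 2.1 and 2.2, the effective sample size of (1.1) is $n\ln M/\ln(1/b)$ in each of the following cases:*

*(a) $\theta=a/q$ in lowest terms, $e_t$ is uniform on $\{0,\dots,Q-1\}$ with $q^2\mid Q$, and $M=q$;*

*(b) $\theta=2^{-1/k}$ with $k\ge2$, $e_t=\pm1$ with equal probabilities, and $M=2$;*

*(c) $\theta=1-1/q$ with $q$ a sufficiently large integer, $e_t=\pm1$ with equal probabilities, and $M=q$.*

**Proof.** It suffices to check Assumption 2.5, which also gives a density for $X_0$.

(a) Take $k=2$. Each innovation is the sum of a variable $e'$ uniform on $\{0,\dots,q^2-1\}$ and an independent variable. The sum $\sum_{j<\ell}\theta^{2j}e'_j$ lies in $q^{-2(\ell-1)}\mathbb Z$. It determines $e'_{\ell-1}$, by multiplying by $q^{2(\ell-1)}$ and reducing modulo $q^2$, and inductively it determines all the $e'_j$. It therefore falls in an interval $I$ with probability at most $q^{-2}|I|+q^{-2\ell}$. Hence $\sum_j\theta^{2j}e'_j$ has a bounded density.

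(b) The terms with $j\equiv1\pmod k$ have a uniformly distributed sum.

(c) By Varjú (2019, Theorem 1), $\sum_j\pm\vartheta^j$ has a density whenever $\vartheta$ is algebraic and $0<1-\vartheta<c\min\{\ln M(\vartheta),(\ln M(\vartheta))^{-2}\}$, for an absolute constant $c$. Apply this to $\vartheta=\theta^2$, for which $M(\vartheta)=q^2$, and take $k=2$. □

In case (b), $f$ is a convolution of $k$ uniform densities. So no finite degree of smoothness of $f$ restores exponential convergence.

## 4 Preliminaries and lemmas

Let $\mathcal F_T$ be the class of functions $\phi$ with $|\phi|\le T$ and Lipschitz constant at most $T/b$.

**Lemma 4.1** *Let $X_{\mathbf j}$ be bounded, and let $\ell=\ell_{\mathbf n}\ge1$ satisfy $\hat{\mathbf n}b/\ell\to\infty$. Suppose that for each fixed $T$, uniformly in $\phi\in\mathcal F_T$,*
$$\frac\ell{\hat{\mathbf n}}\ln\mathrm E\exp\Big\{\frac1\ell\sum_{\mathbf j\in\mathcal I_{\mathbf n}}\phi(X_{\mathbf j})\Big\}\le\ln\int\mathrm e^\phi f+o(1).\tag{4.1}$$
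*Then $\mathrm{UB}(\hat{\mathbf n}/\ell)$ holds.*

**Proof.** Put $s:=\hat{\mathbf n}/\ell$ and $\Delta_T:=\sup_{|u|\le T}\{\int uf_{\mathbf n}-\ln\int\mathrm e^uf\}$. We first show that
$$\limsup s^{-1}\ln\mathrm P(\Delta_T\ge x)\le-x.\tag{4.2}$$
Fix $\eta>0$ and a smooth, compactly supported density $\tilde K$ with $\|K-\tilde K\|_1\le\eta/T$. For $|u|\le T$, the function $\phi_u(y):=\int u(y+bz)\tilde K(z)\,dz$ lies in $\mathcal F_{T'}$ for some fixed $T'$, and
$$\int uf_{\mathbf n}\le\hat{\mathbf n}^{-1}\sum_{\mathbf j}\phi_u(X_{\mathbf j})+\eta .$$
Jensen's inequality and the continuity of translation in $L_1$ give $\ln\int\mathrm e^{\phi_u}f\le\ln\int\mathrm e^uf+o(1)$, uniformly in $u$.

On a bounded interval carrying $\mu$, the class $\mathcal F_{T'}$ has an $\eta$-net in the supremum norm with at most $\exp(C/b)=\exp(o(s))$ elements. If $\Delta_T\ge x$ and $\mathbf n$ is large, some $\phi$ in the net satisfies
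$$\hat{\mathbf n}^{-1}\sum_{\mathbf j}\phi(X_{\mathbf j})\ge\ln\int\mathrm e^\phi f+x-4\eta .$$
By (4.1) and Markov's inequality, each such event has probability at most $\exp\{-s(x-4\eta-o(1))\}$. A union bound gives (4.2).

If $J_{\mathbf n}\ge2\tau$, take for $u$ a multiple of the indicator of $\{f_{\mathbf n}>f\}$. This gives
$$\Delta_T\ge\min_{0\le p\le1-\tau}\ \max_{0\le t\le T}\{t(p+\tau)-\ln(1-p+p\mathrm e^t)\}.$$
The inner maximum is continuous in $p$ and increases to $\mathrm{kl}(p+\tau,p)$ as $T\to\infty$. By compactness, the right side increases to $g(\tau)$.

If $R_{\mathbf n}\le r$, take $u=\frac12\ln(f_{\mathbf n}/f)$ truncated to $[-T,T]$, with $u=T$ where $f=0$. Both $\int\mathrm e^uf$ and $\int\mathrm e^{-u}f_{\mathbf n}$ are then at most $r+\mathrm e^{-T}$. By Jensen's inequality, $\Delta_T\ge-2\ln(r+\mathrm e^{-T})$.

In both cases, apply (4.2) and let $T\to\infty$. □

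**Lemma 4.2** *Suppose that for all $0<p<p'<1$ and all small $\eta>0$ there are Borel sets $A=A_{\mathbf n}$ such that, for large $\mathbf n$,*
$$\mu(A)\le p+\eta,\qquad\mathrm P\Big(\int_Af_{\mathbf n}\ge p'-\eta\Big)\ge\exp\{-(\kappa(p,p')+\eta)s\}.$$
*Then $\mathrm{LB}(s)$ holds.*

**Proof.** On this event $J_{\mathbf n}\ge2(p'-p-2\eta)$. By the Cauchy–Schwarz inequality on $A$ and on its complement, also $R_{\mathbf n}\le\sqrt{p+\eta}+\sqrt{1-p'+\eta}$. The claim follows because $\kappa$ is continuous and $\kappa(p,p')\to-\ln p$ as $p'\to1$. □

The next lemma is the usual change of measure. Here $\lambda$, $\lambda'$ and $\kappa=\kappa(p,p')$ are as in (2.1).

**Lemma 4.3** *Let $L,s\to\infty$. Let $\mathrm P$ and $\tilde{\mathrm P}$ agree on a $\sigma$-field $\mathcal G$. Suppose that, given $\mathcal G$, $d\tilde{\mathrm P}/d\mathrm P$ is the likelihood ratio of $k$ independent Bernoulli variables with parameter $\lambda'/L$ under $\tilde{\mathrm P}$ and $\lambda/L$ under $\mathrm P$, where $k$ is $\mathcal G$-measurable and $k\le(1+o_{\mathrm P}(1))sL$. If $0\le V\le1$ and $\liminf\tilde{\mathrm E}V\ge p'$, then for each $0<\eta<p'$, eventually*
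$$\mathrm P(V\ge p'-\eta)\ge\exp\{-(\kappa+\eta)s\}.$$

**Proof.** Since $V\le1$, we have $\tilde{\mathrm P}(V\ge p'-\eta)\ge\eta-o(1)$. Under $\tilde{\mathrm P}$ and given $\mathcal G$, the log-likelihood ratio is a sum of $k$ independent terms, each with mean $(\kappa+o(1))/L$ and variance $O(1/L)$. By Chebyshev's inequality, it exceeds $(\kappa+\eta/2)s$ with $\tilde{\mathrm P}$-probability $o(1)$. Hence $\mathrm P(V\ge p'-\eta)\ge(\eta-o(1))\exp\{-(\kappa+\eta/2)s\}$. □

## 5 Resonance and decorrelation

In this section $\{X_t\}$ is the process (1.1) under Assumption 2.3, and $\|x\|$ is the distance from $x$ to the nearest integer.

Under Assumption 2.4 we suppose that $\mathcal E\subset\mathbb Z$ and that the differences of the values taken by $e_t$ have greatest common divisor one. This is achieved by an increasing affine change of variable, which multiplies $b$ by a constant and leaves $J_n$ and $R_n$ unchanged.

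We first show that a run of $L$ near-integers $\xi\theta^j$, at a frequency that the estimator can resolve, divides the sample size by at least $L$.

**Lemma 5.1** *Let the integers $L=L_n$ satisfy $\ln(1/b)=o(L^2)$ and $L^2=o(n)$. Suppose that for large $n$ there are real numbers $\xi=\xi_n$ with*
$$|\xi\theta^L|\ge1,\qquad\max_{0\le j<L,\ x\in\mathcal E}\|\xi\theta^jx\|\le L^{-7},\tag{5.1}$$
*and $|\xi|b\le L^{-7}$. Then $\mathrm{LB}(n/L)$ holds.*

**Proof.** Fix $p,p',\eta$ as in Lemma 4.2, and put $\omega:=\xi\theta^L$. Divide the circle $\mathbb R/\mathbb Z$ into $L^4$ equal arcs. Mark each arc with probability $\lambda/L$, independently of the other arcs and of the innovations. For a marking $h$, set
$$A_h:=\{x:\ \omega\theta^{-i}x\text{ lies in an unmarked arc for }i=1,\dots,L\}.$$
We shall use the following fact. If $|a|\ge c$ and $I$ is an arc, then the set of $x$ in the bounded support of $\mu$ with $ax\in I$ has Lebesgue measure at most $C|I|$.

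(a) *Most markings give a small set.* Apply the fact with $a=\omega(\theta^{-i}-\theta^{-i'})$, $i\ne i'$. The set of $x$ for which two of the $L$ points $\omega\theta^{-i}x$ share an arc has Lebesgue measure $O(L^{-2})$, and therefore $\mu$-measure $o(1)$. Hence $\mathrm E\mu(A_h)\le(1-\lambda/L)^L+o(1)=p+o(1)$.

Choose $B$ with $\int(f-B)^+\le\eta/3$. Changing one of the $L^4$ marks changes $\int_{A_h}\min(f,B)$ by $O(L^{-3})$. McDiarmid's (1989) bounded differences inequality yields
$$\mathrm P\big(\mu(A_h)>p+\eta\big)\le\exp(-cL^2).\tag{5.2}$$

(b) *A block can spend too much time in that set.* Choose $w=O(\ln(1/b))$ so that $\tilde X_t:=\sum_{j<w}\theta^je_{t-j}$ is within $b$ of $X_t$. For $1\le i\le L$,
$$\omega\theta^{-i}X_t=\omega X_{t-i}+\sum_{j<i}\xi\theta^{L-i+j}e_{t-j}.$$
By (5.1) and the bound on $|\xi|b$,
$$\big\|\omega\theta^{-i}(X_t+bz)-\omega\tilde X_{t-i}\big\|\le3L^{-6}\qquad\text{for }|z|\le L.\tag{5.3}$$
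Let $\mathcal C_t$ be the set of the one or two arcs that come within $3L^{-6}$ of $\omega\tilde X_t$. If there are two, then $\omega X_t$ is within $4L^{-6}$ of the endpoint of an arc. This confines $X_t$ to a set of Lebesgue measure $O(L^{-2})$, so $\mathrm E|\mathcal C_t|=1+o(1)$.

Call $t$ *clear* if no arc in $\mathcal C_{t-1}\cup\dots\cup\mathcal C_{t-L}$ is marked. By (5.3), if $t$ is clear then $X_t+bz\in A_h$ for all $|z|\le L$. Let $V$ be the proportion of clear times in $\{1,\dots,L^2\}$.

Define $\tilde{\mathrm P}$ by keeping the law of the innovations and, given the innovations, lowering the marking probability to $\lambda'/L$ on the arcs of $\bigcup_{-L<t<L^2}\mathcal C_t$. There are at most $(1+o_{\mathrm P}(1))L^2$ such arcs. By Jensen's inequality,
$$\tilde{\mathrm E}V\ge(1-\lambda'/L)^{L\,\mathrm E|\mathcal C_0|}\to p'.$$
Lemma 4.3 with $s=L$ gives $\mathrm P(V\ge p'-\eta/2)\ge\exp\{-(\kappa+\eta/2)L\}$, which is much larger than the bound (5.2). By Fubini's theorem, there is a deterministic marking $h$ with
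$$\mu(A_h)\le p+\eta,\qquad\mathrm P(V\ge p'-\eta/2\mid h)\ge\exp\{-(\kappa+\eta)L\}.$$

(c) *Repetition.* Fix this $h$. Translates of $V$ by multiples of $L^2+L+w$ depend on disjoint sets of innovations. Take $\lfloor n/(L^2+L+w)\rfloor$ such blocks in $\{1,\dots,n\}$. They cover a proportion $1-o(1)$ of the sample. With probability at least $\exp\{-(\kappa+\eta)n/L\}$, every one of them has a proportion of clear times at least $p'-\eta/2$. On that event,
$$\int_{A_h}f_n\ge(1-o(1))(p'-\eta/2)\int_{|z|\le L}K(z)\,dz\ge p'-\eta .$$
Lemma 4.2 completes the proof. □

For algebraic $\theta$ of degree $D$, let $\mathcal O$ be the ring of integers of $\mathbb Q(\theta)$ and let $\sigma$ range over the embeddings of this field in $\mathbb C$. Normalize the absolute values $|\cdot|_v$ as $|\sigma x|$ at real places, $|\sigma x|^2$ at complex places, and $(\mathrm N\mathfrak p)^{-\mathrm{ord}_{\mathfrak p}x}$ at finite places. The product formula holds, and with $M=M(\theta)$,
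$$\prod_v\max(1,|\theta|_v)=M,\qquad\prod_v\min(1,|\theta|_v)=1/M\tag{5.4}$$
(Bombieri and Gubler 2006, Section 1.6). In particular $M\ge1/|\theta|>1$.

**Lemma 5.2** *For large $L$, (5.1) has a solution with $|\xi|\le L^{7|\mathcal E|L}|\theta|^{-L}$. Under Assumption 2.4, it has a solution with $|\xi|\le CL^{8D}M^L$.*

**Proof.** Dirichlet's theorem on simultaneous approximation gives an integer $1\le\omega\le L^{7|\mathcal E|L}$ with $\|\omega\theta^{j-L}x\|\le L^{-7}$ for all $0\le j<L$ and $x\in\mathcal E$. Take $\xi=\omega\theta^{-L}$.

In the algebraic case, let $\mathfrak q$ be the denominator ideal of $\theta$. By (5.4), $M=\mathrm N\mathfrak q\prod_\sigma\max(1,|\sigma\theta|)$. Minkowski's convex body theorem gives a nonzero $\xi\in\mathfrak q^L$ with
$$|\xi|\le CL^{8(D-1)}M^L,\qquad|\sigma\xi|\le L^{-8}\max(1,|\sigma\theta|)^{-L}\quad(\sigma\ne\mathrm{id}),$$
because the product of these bounds is $C\,\mathrm N(\mathfrak q^L)$. For $0\le j\le L$, the number $\xi\theta^j$ lies in $\mathcal O$ and its other conjugates have modulus at most $L^{-8}$. Its trace is an integer, so $\|\xi\theta^j\|\le DL^{-8}$. Its norm is a nonzero integer, so $|\xi\theta^j|\ge1$. Since $\mathcal E$ is a fixed finite set of integers, (5.1) follows. □

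The factor $M^L$ cannot be lowered, even if the run is allowed a bounded number of interruptions. To prove this we use the following result.

**Evertse's theorem** (Evertse 1984, Theorem 1). *Let $S$ be a finite set of places of a number field, containing the archimedean ones. Let $r\ge1$, $C>0$ and $0\le d<1$. Only finitely many projective points $x=(x_0:\dots:x_r)$ have $S$-integral coordinates such that $x_0+\dots+x_r=0$, no proper nonempty subsum vanishes, and*
$$\prod_{v\in S}\prod_{i=0}^r|x_i|_v\le CH(x)^d,\qquad\text{where }H(x):=\prod_v\max_i|x_i|_v .$$

**Lemma 5.3** *Let $\theta$ be algebraic, $1\le M'<M$ and $\eta>0$. Then, as $\ell\to\infty$,*
$$\inf\Big\{\sum_{j=0}^{\ell-1}\|\xi\theta^j\|^2:\ \xi\in\mathbb R,\ \eta|\theta|^{-\ell}\le|\xi|\le M'^{\,\ell}\Big\}\to\infty,$$
*where $\inf\emptyset=\infty$.*

**Proof.** Suppose that the sum stays bounded along a sequence of pairs $(\ell,\xi)$ in this range, with $\ell\to\infty$. Choose $\beta<1$ with $M'<M^\beta$ and put $t:=\lfloor\beta\ell\rfloor$. Then
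$$|\xi\theta^t|\to\infty,\qquad|\xi|M^{-t}\le C\mathrm e^{-ct}.\tag{5.5}$$
Let $P(z)=\sum_{i\le D}p_iz^i$ be a nonzero integer multiple of the minimal polynomial such that $P(z)/(z-\theta)=\sum_{i<D}q_iz^i$ has coefficients in $\mathcal O$. Write $\xi\theta^j=a_j+\epsilon_j$, with $a_j$ a nearest integer, and define
$$c_j:=\sum_{i\le D}p_ia_{j+i}=-\sum_{i\le D}p_i\epsilon_{j+i},\qquad z_j:=\sum_{i<D}q_ia_{j+i}\in\mathcal O .$$
The $c_j$ are integers and $\sum_{j<t}c_j^2\le C$. So they are bounded, and only boundedly many of them are nonzero. Since $z_{j+1}-\theta z_j=c_j$,
$$\theta^tz_0-z_t+\sum_{j<t}c_j\theta^{t-1-j}=0.\tag{5.6}$$

For $\sigma\ne\mathrm{id}$, the polynomial $\sum_i\sigma(q_i)z^i=P(z)/(z-\sigma\theta)$ vanishes at $\theta$. Therefore
$$z_j=P'(\theta)\xi\theta^j+O(1),\qquad\sigma z_j=O(1)\quad(\sigma\ne\mathrm{id}).\tag{5.7}$$
In particular, $|z_0|$ and $|z_t|$ tend to infinity.

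Let $S$ consist of the archimedean places, the places where $|\theta|_v\ne1$, and the places dividing one of the finitely many possible nonzero values of the $c_j$. All terms of (5.6) are $S$-integers, and the nonzero terms $c_j\theta^{t-1-j}$ are $S$-units.

Take a minimal vanishing subsum of (5.6) that contains $-z_t$. None of its proper nonempty subsums vanishes. It must contain $\theta^tz_0$, because the terms $c_j\theta^{t-1-j}$ have bounded total modulus. Write it as $x_0+x_1+\dots+x_r$, with $x_0=\theta^tz_0$ and $x_1=-z_t$. Passing to a subsequence, we may take $r$ constant.

At the place of the identity embedding, $|x_0|$ and $|x_1|$ are at most $C|\xi\theta^t|$. At every other place of $S$, (5.7) and integrality give $|x_0|_v\le C|\theta|_v^t$ and $|x_1|_v\le C$. By (5.4) and (5.5),
$$\prod_{v\in S}\min(|x_0|_v,|x_1|_v)\le C|\xi|M^{-t}\le C\mathrm e^{-ct}.\tag{5.8}$$

If $r=1$, the left side of (5.8) equals $\prod_{v\in S}|x_1|_v\ge1$, a contradiction. If $r\ge2$, then $x_2,\dots,x_r$ are $S$-units. Hence $H(x)=\prod_{v\in S}\max_i|x_i|_v\le\mathrm e^{Ct}$, and by (5.8)
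$$\prod_{v\in S}\prod_i|x_i|_v=\prod_{v\in S}|x_0|_v|x_1|_v\le C\mathrm e^{-ct}H(x)\le CH(x)^d$$
for a fixed $d<1$. By Evertse's theorem, $x_1/x_2$ takes finitely many values. This is impossible, since $|x_1|\to\infty$ while $x_2$ is bounded. □

Lemma 5.3 controls single frequencies. The next lemma passes to arbitrary test functions. It is the only place where Assumption 2.5 is used.

**Lemma 5.4** *Let Assumptions 2.3–2.5 hold, and let $1\le M'<M$. Then $\mathrm{Cov}(\psi(X_0),\phi(X_\ell))\to0$ as $\ell\to\infty$, uniformly over measurable $\psi$ with $|\psi|\le1$ and over $\phi$ with $|\phi|\le1$ and Lipschitz constant at most $M'^{\,\ell}$.*

**Proof.** (a) *Truncation.* Let $(e'_j)_{j\ge0}$ be an independent copy of the innovations. Put $\rho:=|\theta|^\ell$ and $Y:=\sum_{j<\ell}\theta^je'_j$, so that $(X_0,X_\ell)$ has the law of $(X_0,Y+\theta^\ell X_0)$.

For $0\le a<k$, let $\mathcal J_a:=\{j\ge0:j\equiv a\bmod k\}$ and $W_a:=\sum_{j\notin\mathcal J_a}\theta^je'_j$. By Assumption 2.5, $W_a$ has a density $f_a$. Given $0<\epsilon<1/2$, choose $B$ so that $\mu\{f>B\}\le\epsilon$ and
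$$\Gamma:=\bigcap_a\Gamma_a,\qquad\Gamma_a:=\{f_a(W_a)\le B\},$$
has probability at least $1-\epsilon$. Below, $C_B$ denotes constants that may depend on $B$.

Put $\psi_1:=(\psi-\mathrm E[\psi(X_0)\mid f(X_0)\le B])\,1_{\{f\le B\}}$ and $u(y):=\rho^{-1}(\psi_1f)(y/\theta^\ell)$. Then $u$ is supported in $[-C\rho,C\rho]$, and
$$|u|\le2B/\rho,\qquad\|u\|_1\le2,\qquad\int u=0 .$$
For a bounded function $Z$ of the $e'_j$, write $F_Z(y):=\mathrm E[Z\,u(y-Y)]$, and let $F:=F_{1_\Gamma}$. Since $\psi_1$ is within $4\epsilon$ of $\psi-\mathrm E\psi(X_0)$ in $L_1(\mu)$,
$$\Big|\mathrm{Cov}(\psi(X_0),\phi(X_\ell))-\int\phi F\Big|\le6\epsilon.\tag{5.9}$$

(b) *An $L_2$ bound.* We claim that
$$\|F_Z\|_2^2\le C_B\,\mathrm E|Z|\qquad\text{whenever }|Z|\le1_{\Gamma_a}.\tag{5.10}$$
Condition on the $e'_j$ with $j\in\mathcal J_a$, which are independent of $W_a$. The event $u(y-Y)\ne0$ then confines $W_a$ to an interval $I$ of length $C\rho$, and $\mathrm P(W_a\in I,\Gamma_a)\le B|I|$. So $\|F_Z\|_\infty\le C_B$. Also $\|F_Z\|_1\le2\mathrm E|Z|$, and (5.10) follows.

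The same proof applies if $u$ is replaced by $u_0:=\rho^{-1}1_{[0,\rho]}$. It also applies if some terms with indices in $\mathcal J_a$ are deleted from $Y$.

(c) *Low frequencies.* With the convention $\hat u(\xi)=\int u(y)\exp(-2\pi i\xi y)\,dy$, we have $\hat F_Z(\xi)=\hat u(\xi)\,\mathrm E[Z\exp(-2\pi i\xi Y)]$. Let $0<\eta\le1/2$. For $|\xi|\le\eta/\rho$, the condition $\int u=0$ gives $|\hat u(\xi)|\le C\eta$, while $|\hat u_0(\xi)|\ge2/\pi$. By Plancherel's theorem and (5.10) for $u_0$,
$$\int_{|\xi|\le\eta/\rho}|\hat F|^2\le C_B\eta^2.\tag{5.11}$$

(d) *High frequencies.* Fix $M'<M''<M$ and let $\Omega:=\{\eta/\rho\le|\xi|\le M''^{\,\ell}\}$. Given $0<\zeta<1$, martingale convergence provides an $r$, independent of $\ell$, such that
$$Z_a:=\mathrm E[1_\Gamma\mid e'_j:\ j\notin\mathcal J_a\text{ or }j<r]$$
satisfies $\mathrm E|Z_a-1_\Gamma|\le\zeta$ for every $a$. Both $Z_a$ and $|Z_a-1_\Gamma|$ are bounded by $1_{\Gamma_a}$. So (5.10) gives $\|F-F_{Z_a}\|_2^2\le C_B\zeta$.

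Put $\chi(x):=\mathrm E\exp(-2\pi ixe_0)$. Since $Z_a$ does not involve the $e'_j$ with $j\in\mathcal J_a$ and $j\ge r$,
$$\hat F_{Z_a}=\Pi_a\,\hat F'_a,\qquad\Pi_a(\xi):=\prod_{j\in\mathcal J_a,\ r\le j<\ell}\chi(\xi\theta^j).$$
Here $F'_a$ is defined like $F_{Z_a}$, with those terms deleted from $Y$. By (b), $\|F_a'\|_2\le C_B$.

Our normalization of $\mathcal E$ gives $|\chi(x)|\le\exp(-c\|x\|^2)$. By Lemma 5.3, $\prod_a|\Pi_a|\le\zeta^k$ on $\Omega$ for large $\ell$. Thus at each $\xi\in\Omega$ some $|\Pi_a(\xi)|$ is at most $\zeta$, and
$$|\hat F|\le\sum_a\big(|\hat F-\hat F_{Z_a}|+\zeta|\hat F'_a|\big)\qquad\text{on }\Omega .$$
Hence $\int_\Omega|\hat F|^2\le C_B\zeta$ for large $\ell$. Together with (5.11), and since $\eta$ and $\zeta$ are arbitrary, this shows that
$$\int_{|\xi|\le M''^{\,\ell}}|\hat F|^2\to0,\tag{5.12}$$
uniformly in $\psi$.

(e) *Conclusion.* Multiplying by a fixed cutoff that equals one on the support of $\mu$, we may suppose that $\phi$ is supported in a fixed interval, with Lipschitz constant at most $CM'^{\,\ell}$. Convolve $\phi$ with a Schwartz kernel of integral one, rescaled so that its Fourier transform is supported in $[-M''^{\,\ell},M''^{\,\ell}]$. The result $\phi_1$ satisfies $\|\phi-\phi_1\|_\infty\le C(M'/M'')^\ell$ and $\|\phi_1\|_2\le C$. By $\|F\|_1\le2$, Plancherel's theorem and (5.12), $\int\phi F\to0$ uniformly. Since $\epsilon$ in (5.9) is arbitrary, the lemma follows. □

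## 6 Proof of the main results

We use the averaging argument of Hoeffding (1963). If a set of sites is divided into $\ell$ classes $\mathcal D$, then by convexity
$$\mathrm E\exp\Big\{\frac1\ell\sum_{\mathbf j}Y_{\mathbf j}\Big\}\le\max_{\mathcal D}\ \mathrm E\exp\Big\{\sum_{\mathbf j\in\mathcal D}Y_{\mathbf j}\Big\}.\tag{6.1}$$
We also note that $\mathrm{UB}(s)$ follows if $\mathrm{UB}(s/(1+\delta))$ holds for all $\delta>0$, and that $\mathrm{LB}(s)$ follows if $\mathrm{LB}(s/(1-\delta))$ holds for all small $\delta>0$. Both properties are unchanged when $s$ is multiplied by $1+o(1)$.

**Proof of Theorem 2.2.** (i) Take $\ell:=\lceil(1+\delta)\ln(1/b)/\ln(1/|\theta|)\rceil$. Truncating the series (1.1) after $\ell$ terms changes $\phi(X_t)$ by $O(b^\delta)$, uniformly in $\phi\in\mathcal F_T$. The truncated variables are independent within each residue class modulo $\ell$, and each class has $(1+o(1))n/\ell$ elements. So (6.1) gives (4.1). Assumption 2.2 gives $nb/\ell\to\infty$, and Lemma 4.1 applies.

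(ii) Take $L:=\lfloor\ln(1/b)/(8|\mathcal E|\ln\ln(1/b))\rfloor$. The first frequency of Lemma 5.2 satisfies $|\xi|\le b^{-7/8-o(1)}$, and Lemma 5.1 applies.

(iii) Take $L:=\lfloor(1-\delta)\ln(1/b)/\ln M\rfloor$. The second frequency of Lemma 5.2 satisfies $|\xi|\le b^{-(1-\delta)-o(1)}$, and Lemma 5.1 applies again. □

**Proof of Theorem 2.1.** The lower bound is Theorem 2.2(iii). For the upper bound, we verify (4.1) with
$$\ell:=\lceil(1+\delta)\ln(1/b)/\ln M\rceil .$$
All estimates below are uniform in $\phi\in\mathcal F_T$.

We have $1/b\le M'^{\,\ell}$ with $M':=M^{1/(1+\delta)}<M$. So Lemma 5.4 applies to a fixed multiple of $\mathrm e^\phi$. Fix an integer $q\ge1$. The Markov property and induction on $q$ give
$$\mathrm E\prod_{i=1}^q\mathrm e^{\phi(X_{i\ell})}=\Big(\int\mathrm e^\phi f\Big)^q+o(1).$$
In the induction step, $\psi$ is a fixed multiple of the conditional expectation of the first $q-1$ factors given $X_{(q-1)\ell}$. By (6.1) and stationarity,
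$$\ln\mathrm E\exp\Big\{\frac1\ell\sum_{t=1}^{q\ell}\phi(X_t)\Big\}\le q\ln\int\mathrm e^\phi f+o(1).\tag{6.2}$$

Fix an integer $A\ge\ln M/\ln(1/|\theta|)$. Truncating (1.1) after $A\ell$ terms changes $\phi(X_t)$ by $O(b^\delta)$. After truncation, blocks of length $q\ell$ separated by gaps of length $A\ell$ are independent, and each still satisfies (6.2). The sample contains $\lfloor n/((q+A)\ell)\rfloor$ such blocks. The remaining times form a proportion $A/(q+A)+o(1)$ of the sample, and on them we use $|\phi|\le T$. Therefore
$$\frac\ell n\ln\mathrm E\exp\Big\{\frac1\ell\sum_{t=1}^n\phi(X_t)\Big\}\le\ln\int\mathrm e^\phi f+\frac{2AT}{q+A}+o(1).$$
As $q$ is arbitrary, (4.1) holds. Lemma 4.1 gives $\mathrm{UB}(n/\ell)$, and we let $\delta\to0$. □

**Proof of Theorem 2.3.** Write $m_b:=\ln(1/b)/\ln(1/\varrho)$, so that $s=\hat{\mathbf n}/(2m_b)^N$.

(i) Take $m:=\lceil(1+\delta)m_b\rceil$ and $\ell:=(2m+1)^N$. Replacing $X_{\mathbf j}$ by $X_{\mathbf j}^{(m)}$ changes $\phi(X_{\mathbf j})$ by $O(b^\delta)$. The $X^{(m)}_{\mathbf j}$ are independent within each residue class modulo $2m+1$. Since $m=O(\ln\hat{\mathbf n})$, each class has $(1+o(1))\hat{\mathbf n}/\ell$ sites. Apply (6.1) and Lemma 4.1.

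(ii) *Construction.* Let the $e_{\mathbf i}$ be uniform on $[0,1]$. For $q\ge0$, put
$$\mathcal S_q:=\{\mathbf i:q^2\le|\mathbf i|_\infty<(q+1)^2\},\qquad U_q(\mathbf j):=\Big(\max_{\mathbf i\in\mathcal S_q}e_{\mathbf j-\mathbf i}\Big)^{|\mathcal S_q|}.$$
For fixed $\mathbf j$, the $U_q(\mathbf j)$ are independent and uniform on $[0,1]$. Let $k_0:=0$, $k_q:=\lceil(q+1)^2\log_2(1/\varrho)\rceil$ for $q\ge1$, and $d_q:=k_{q+1}-k_q$. Define
$$X_{\mathbf j}:=\sum_{q\ge0}2^{-k_{q+1}}\lfloor2^{d_q}U_q(\mathbf j)\rfloor .$$
Thus the $q$-th group of binary digits of $X_{\mathbf j}$ consists of the first $d_q$ digits of $U_q(\mathbf j)$, and $X_{\mathbf j}$ is uniform on $[0,1]$. If $q^2\le m+1<(q+1)^2$, the innovations within distance $m$ determine the first $k_q$ digits, and $2^{-k_q}\le\varrho^m$. So Assumption 2.6 holds.

*The test set.* Fix $p,p',\eta$ as in Lemma 4.2. Let $Q$ be the largest integer with $2^{-k_{Q+1}}\ge b$. Put $\mathcal B:=\bigcup_{q<Q}\mathcal S_q$ and $L:=|\mathcal B|$. Then $Q^2\sim m_b$ and $L\sim(2m_b)^N$.

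Call a site $\mathbf i$ *marked* if $e_{\mathbf i}>1-\lambda/L$, and put $t_q:=(1-\lambda/L)^{|\mathcal S_q|}$. Let $A$ be the set of $x\in[0,1)$ whose $q$-th group of digits, read as an integer, is at most $2^{d_q}t_q$ for every $q<Q$. If $\mathbf j-\mathcal B$ contains no marked site, then $X_{\mathbf j}\in A$. For any fixed $q_0$,
$$\mu(A)\le\prod_{q_0\le q<Q}(t_q+2^{-d_q})\le(p+o(1))\exp\Big\{\frac2p\sum_{q\ge q_0}2^{-d_q}\Big\}.$$
Since $d_q$ grows linearly, $\mu(A)\le p+\eta$ for large $\mathbf n$.

*The change of measure.* Call $\mathbf j$ *clear* if $\mathbf j-\mathcal B$ contains no marked site and $1/Q\le U_Q(\mathbf j)\le1-1/Q$. The set $A$ is a union of dyadic intervals of length $2^{-k_Q}\ge2^{d_Q}b$, and the fractional part of $2^{k_Q}X_{\mathbf j}$ is within $2^{-d_Q}$ of $U_Q(\mathbf j)$. So if $\mathbf j$ is clear, then $X_{\mathbf j}+bz\in A$ for $|z|<2^{d_Q}/Q-1$, and this bound tends to infinity. If $V$ is the proportion of clear sites in $\mathcal I_{\mathbf n}$, it follows that $\int_Af_{\mathbf n}\ge(1-o(1))V$.

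Define $\tilde{\mathrm P}$ by lowering the probability of being marked to $\lambda'/L$ at the $(1+o(1))\hat{\mathbf n}$ sites of $\mathcal I_{\mathbf n}-\mathcal B$. The conditional laws of the innovations given the marks are left unchanged. The likelihood ratio at one site is at most $1+C/L$, and $|\mathcal S_Q|=O(L)$. Hence $U_Q(\mathbf j)$ has a uniformly bounded density under $\tilde{\mathrm P}$, and
$$\tilde{\mathrm E}V=(1-\lambda'/L)^L-O(1/Q)\to p'.$$
Lemma 4.3 gives $\mathrm P(V\ge p'-\eta/2)\ge\exp\{-(\kappa+\eta/2)\hat{\mathbf n}/L\}$. By Lemma 4.2, $\mathrm{LB}(\hat{\mathbf n}/L)$ holds, and $\hat{\mathbf n}/L\sim s$. □
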